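# Which Residual Sequences Does the Proximal Point Algorithm Produce in Infinite Dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine all sequences of residual norms that the proximal point algorithm can generate for a maximal monotone operator with a zero in an infinite-dimensional Hilbert space. The regularization parameters are any given positive numbers whose squares are not summable. By a scalar recursion, we attach a critical value to each positive nonincreasing sequence. The sequence occurs if and only if this value is positive, and it occurs with strongly convergent iterates if and only if this value is infinite. Up to asymptotic equivalence, monotonicity and a weighted square-summability condition turn out to be the only restrictions on the residuals, even under strong convergence. In particular, Dong's refinement of the Brézis–Lions estimate cannot be improved by any divergent factor. Strong convergence does restrict the increments of the residuals. For unit parameters, we give three asymptotically equivalent sequences, of which the first never occurs, the second occurs only without strong convergence, and the third occurs both with and without it.

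**Keywords** Monotone operator · Proximal point algorithm · Prescribed residuals · Strong convergence · Lower bound

## 1 Introduction

In this paper, we study an inverse problem for the proximal point algorithm of Martinet [1] and Rockafellar [2]. Each iteration produces an element of the operator's value at the new iterate, namely the step divided by the regularization parameter. We call its norm the residual, and we ask which sequences of numbers are the residuals for some solvable monotone inclusion.

Brézis and Lions [3, Proposition 8] proved that the squared residual, multiplied by the sum of the squared parameters used so far, stays bounded. When that sum diverges, Dong [4] bounded the upper limit of the product in terms of the limiting distance from the iterates to the solution set. Hence the product tends to zero whenever the iterates converge strongly. He later reached the same conclusion without strong convergence [5].

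On the side of lower bounds, with constant parameters, Davis and Yin [6] showed that the exponent in these estimates is optimal. Gu and Yang [7] found the exact worst case at any one given iteration. Iterates that converge only weakly were constructed by Genel and Lindenstrauss [8] and Güler [9]. Recently, Bauschke and Tung [10] gave a whole family of them, indexed by meshes whose increments decrease regularly.

These works leave two questions. Do the residuals obey further restrictions? And does strong convergence, the issue raised in [4], have any effect on them at all?

We answer both by a necessary and sufficient condition (see Theorem 3.1 below). It holds in the setting of [4]: the space is infinite-dimensional and the squared parameters are not summable. It also determines, up to absolute constants, the smallest initial and limiting distances to the solution set that are compatible with given residuals. As a result, strong convergence excludes no asymptotic rate (Corollary 3.1). For unit parameters, however, it yields a localized form of Dong's estimate (Corollary 3.2), which is false without it (Example 3.1).

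The question is modeled on the theorem of Greenbaum, Pták and Strakoš [11] that every nonincreasing residual curve is possible for GMRES. Siegel and Wojtowytsch [12] studied its analogue for function values along convex gradient flows. The closest construction is that of [10], and our Lemma 2.3 shares its Gaussian kernel and its orthogonality between each step and the new iterate. The description of iterations by inequalities that are linear in a Gram matrix is standard in performance estimation; see [7].

Section 2 defines the critical value and proves the main estimate and the main construction. Section 3 contains the characterization and its consequences, and Sect. 4 gives some closing remarks.

## 2 Preliminary Results

Let $H$ be an infinite-dimensional real Hilbert space. As in [4], $|x-U|=|U-x|$ denotes the distance between a point $x$ and a set $U$. Throughout, we fix parameters $\lambda_k>0$ with
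$$\sum_{k\ge1}\lambda_k^2=+\infty. \tag{1}$$
A *run* consists of a maximal monotone operator $A:H\rightrightarrows H$ with $S:=A^{-1}(0)\neq\emptyset$, a point $x^0\in H$, and the sequences
$$x^k=(I+\lambda_kA)^{-1}(x^{k-1}),\qquad w^k:=\lambda_k^{-1}(x^{k-1}-x^k)\in A(x^k),\qquad k\ge1 .$$
Our index on $\lambda_k$ is shifted by one from that of [4]. The run *realizes* a sequence $a$ iff $\|w^k\|=a_k$ for all $k\ge 1$.

**Proposition 2.1** ([3, 4]) *In every run, for $z\in S$ and $k\ge1$,*
$$\|w^{k+1}-w^k\|^2\le\|w^k\|^2-\|w^{k+1}\|^2,\qquad \|x^k-z\|^2\le\|x^{k-1}-z\|^2-\lambda_k^2\|w^k\|^2. \tag{2}$$
*The iterates converge weakly to a point of $S$, and*
$$\limsup_{k\to\infty}\|w^k\|^2\sum_{i\le k}\lambda_i^2\le 2|x^0-S|\lim_{k\to\infty}|x^k-S|. \tag{3}$$

By [5], the left-hand side of (3) is in fact zero. A nonincreasing sequence $a$ that is eventually zero is realized on a line, by $x^k=\sum_{i>k}\lambda_ia_i$. So only positive sequences need to be considered.

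**Definition 2.1** A *profile* of length $N\le\infty$ is a nonincreasing sequence $a_1,a_2,\dots$ of $N$ positive numbers. We put
$$t_k:=\sum_{i\le k}\lambda_i,\qquad s_k:=\sum_{i\le k}\lambda_ia_i,\qquad \nu_m:=a_{m+1}^{-2}-a_m^{-2}.$$
Let $h=(h_m)_{1\le m<N}$ be nonnegative numbers, called *heights*. For $p>0$, the *$p$-cuts* are $0$ and the indices $m$ with $h_m\ge p$. Let $n_p(m)$ be the first $p$-cut greater than $m$, or $N$ if there is none. The integer intervals $]m,n_p(m)]$, with $m$ a $p$-cut, are the *$p$-blocks*. Set
$$V_{a,h}(p):=\sum_{m\ \text{a $p$-cut}}\big(s_{n_p(m)}-s_m\big)^2\in\,]0,+\infty].$$
The heights are *admissible* for $a$ iff
$$\int_0^{h_m}\big(t_{n_p(m)}-t_m\big)^2\,dp\le\nu_m,\qquad 1\le m<N. \tag{4}$$

The $p$-blocks partition the index set. The quantity $V_{a,h}(p)$ is nondecreasing in $p$, nonincreasing in $h$, and at least $\sum\lambda_k^2a_k^2$. Informally, (2) says that the path of the iterates can turn only by losing residual, and $h_m$ is the squared curvature for which the loss at $m$ can pay.

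**Lemma 2.1** *Every profile has a largest admissible sequence $h$; write $V:=V_{a,h}$. If $N<\infty$, then $h$ is obtained by solving (4) with equality for $m=N-1,\dots,1$. If $N=\infty$, and $h^K,V^K$ belong to the truncation $a_1,\dots,a_K$, then*
$$h^K_m\downarrow h_m,\qquad V(p)\le\liminf_{K\to\infty}V^K(p).$$

*Proof* The integrand in (4) involves only the $h_n$ with $n>m$, and it is at least $\lambda_{m+1}^2$. It does not increase when those heights are raised or the profile is truncated. So, for finite length, equality determines $h$ uniquely. By backward induction, this $h$ dominates every admissible sequence of the profile and of any extension of it.

Let $N=\infty$. Then $h_m^K$ decreases to a limit $h_m$, which dominates every admissible sequence. The corresponding indices $n_p^K(m)$ increase to $n_p(m)$, so $h$ is admissible by monotone convergence. Every $p$-cut of $h$ below $K$ is a $p$-cut of $h^K$, and Fatou's lemma gives the last assertion. □

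**Definition 2.2** The *critical value* of an infinite profile is
$$p^*:=\sup\{p>0:V(p)<+\infty\}\in[0,+\infty],\qquad \sup\emptyset:=0 .$$

The next lemma contains the necessity half of our theorem. Unlike (2), it uses monotonicity between iterates that are far apart.

**Lemma 2.2** *If a run realizes an infinite profile $a$, and $R:=|x^0-S|$, then $V(p)\le5R^2$ for $p=1/(50R^2)$.*

*Proof* By Lemma 2.1, it suffices to treat a truncation of finite length $N$, with equality in (4). Suppose that $1\le i<j\le N$, $\rho>0$, $n_\rho(j-1)=j$, and $h_m\le\rho$ for $i\le m<j$. Summing the equalities (4) gives
$$a_j^{-2}-a_i^{-2}=\int_0^\rho Q(q)\,dq,\qquad Q(q):=\sum_{i\le m<j,\ h_m\ge q}\big(t_{n_q(m)}-t_m\big)^2\le(t_j-t_i)^2. \tag{5}$$

*Step 1.* For $1\le i<N$, put $i^+:=n_{h_i}(i)$ if $h_i>0$, and $i^+:=i+1$ otherwise. We prove by backward induction that
$$\|w^i-w^{i^+}\|\le a_i^2\sqrt{2h_i}\,(t_{i^+}-t_i). \tag{6}$$
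If $h_i=0$, then $a_i=a_{i+1}$, and (2) applies. Otherwise, write
$$j:=i^+,\quad T:=t_j-t_i,\quad D:=\|w^i-w^j\|,\quad \mu:=a_i^2-a_j^2>0 .$$
We have $x^i-x^j=\sum_{i<m\le j}\lambda_mw^m$ and $2\langle w^j,w^i-w^j\rangle=\mu-D^2$. So the monotonicity of $A$ gives
$$0\le T(\mu-D^2)+2D\sum_{i<m\le j}\lambda_m\|w^m-w^j\|. \tag{7}$$

Let $\kappa(q):=a_i^2\sqrt{2q}$ and
$$\phi_m:=\int_0^{h_i}\big(t_j-t_{n_q(m-1)}\big)\kappa'(q)\,dq,\qquad i<m\le j .$$
For $i<m<j$, we have $h_m<h_i$ and $m^+\le j$. The indices $n_q(m-1)$ and $n_q(m^+-1)$ equal $m$ and $m^+$ if $q\le h_m$, and they coincide if $q>h_m$. Hence, by induction and $a_m\le a_i$,
$$\phi_m-\phi_{m^+}=\kappa(h_m)(t_{m^+}-t_m)\ge\|w^m-w^{m^+}\| .$$
The chain $m,m^+,m^{++},\dots$ reaches $j$, and $\phi_j=0$. Therefore $\|w^m-w^j\|\le\phi_m$.

For $q\le h_i$, the interval $]i,j]$ is a union of $q$-blocks. Each such block $]m,n]$ satisfies
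$$2(t_n-t_m)(t_j-t_n)=(t_j-t_m)^2-(t_j-t_n)^2-(t_n-t_m)^2 .$$
Summing over the blocks gives $2\sum_{i<m\le j}\lambda_m(t_j-t_{n_q(m-1)})=T^2-Q(q)$. Put $\bar\kappa:=\kappa(h_i)$, so that $\kappa'\ge a_i^4/\bar\kappa$ on $]0,h_i]$. By (5),
$$2\sum_{i<m\le j}\lambda_m\phi_m\le\bar\kappa T^2-\frac{a_i^4}{\bar\kappa}\big(a_j^{-2}-a_i^{-2}\big)\le\bar\kappa T^2-\frac\mu{\bar\kappa}.$$
Substituting this into (7) yields $0\le(\bar\kappa T-D)(TD+\mu/\bar\kappa)$, which proves (6).

*Step 2.* Translate so that the point of $S$ nearest to $x^0$ is the origin. Then $\|x^k\|\le R$ and $\langle x^k,w^k\rangle\ge0$. Fix a $p$-block $]m,j]$ and set $y_i:=a_j(t_j-t_i)$ for $m\le i\le j$. For $m<i\le j$, summing (6) along the chain from $i$ to $j$, and using (5), we get
$$\|w^i-w^j\|\le\frac{a_i^2}{5R}(t_j-t_i),\qquad 1-\frac{a_j^2}{a_i^2}\le py_i^2. \tag{8}$$

Suppose that $m<i\le j$ and $y_i\le2R$, as holds for $i=j$. Then (8) gives $a_i^2\le\frac54a_j^2$. It also shows that $e:=\sum_{r=i}^j\lambda_r(w^r-w^j)$ satisfies
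$$\|e\|\le\frac{y_{i-1}y_i}{4R}\le\frac{y_{i-1}}2 .$$
Since $x^{i-1}-e=x^j+(t_j-t_{i-1})w^j$, we have
$$\|x^j\|^2+y_{i-1}^2\le\big(\|x^{i-1}\|+\|e\|\big)^2. \tag{9}$$
In particular, $y_{i-1}\le R+y_{i-1}/2$, so $y_{i-1}\le2R$.

By induction, these estimates hold for $i=m+1$. There (9) gives $\|x^j\|^2+y_m^2\le\|x^m\|^2+y_m^2/2+y_m^2/4$. Consequently,
$$(s_j-s_m)^2\le a_{m+1}^2(t_j-t_m)^2\le\tfrac54y_m^2\le5\big(\|x^m\|^2-\|x^j\|^2\big).$$
Summing over the $p$-blocks completes the proof. □

We now turn to constructions.

**Definition 2.3** A *model of radius $R$* for a finite or infinite sequence $b_k\ge0$ consists of points $x^0,x^1,\dots$ in a separable real Hilbert space such that $\|x^0\|\le R$, the vectors $w^k:=\lambda_k^{-1}(x^{k-1}-x^k)$ have norms $b_k$, and
$$\langle x^i-x^j,w^i-w^j\rangle\ge0,\quad\langle x^i-x^j,w^i\rangle\ge0,\quad\langle x^i,w^i\rangle\ge0,\qquad1\le i\le j. \tag{10}$$

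By the third inequality, all points of a model have norm at most $R$. By the second, a finite model remains a model when its last point is repeated forever. An orthogonal direct sum of models with square-summable radii is a model, in which the squared residuals add and so do the squared radii.

Every infinite model gives a run. Indeed, embed it in $H$ and use Zorn's lemma to extend the monotone set
$$\{(0,0)\}\cup\{(x^k,w^k):k\ge1\} \tag{11}$$
to a maximal monotone operator.

**Lemma 2.3** *Let $b$ be a profile of finite length $N$, let $0=m_0<\dots<m_K=N$, and put $L_l:=\sum_{m_{l-1}<k\le m_l}\lambda_kb_k$. Assume that $\sum_lL_l^2\le R^2/400$ and*
$$b_{m+1}^2\le(1-4L_l^2/R^2)\,b_m^2\qquad\text{for } m=m_{l-1},\ 2\le l\le K. \tag{12}$$
*Then $b$ has a model of radius $R$ in which $\|x^i-x^j\|\ge R/2$ whenever $i\ge1$ and $\sum_{i<k\le j}\lambda_kb_k\ge2R$.*

*Proof* By scaling, let $R=1$. Let $\xi$ be a standard Gaussian variable. We work with complex square-integrable functions of $\xi$, with the inner product $\langle X,Y\rangle:=\operatorname{Re}\mathbb E\,\overline XY$. Define
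$$X_0:=1,\qquad X_l:=\frac{X_{l-1}}{1+\mathrm i\eta_l\xi},\qquad W_l:=\mathrm i\xi X_l .$$
Thus $X_{l-1}-X_l=\eta_lW_l$. Since multiplication by $\mathrm i\xi$ is skew,
$$\langle X_l,W_l\rangle=0,\qquad\langle X_l-X_r,W_l-W_r\rangle=0. \tag{13}$$

We choose $\eta_l>0$ successively so that $\eta_l\|W_l\|=L_l$. This is possible because $\eta_l\|W_l\|$ increases continuously from $0$ to $\|X_{l-1}\|$ as $\eta_l$ goes from $0$ to $+\infty$, while $\|X_{l-1}\|^2=1-\sum_{u<l}L_u^2>L_l^2$.

Since $|X_l|\le1$, the Cauchy–Schwarz inequality gives
$$0\le1-\|W_l\|^2=\mathbb E\,\xi^2(1-|X_l|^2)\le\sqrt3\,(1-\|X_l\|^2)^{1/2}<0.1 .$$
Hence $L_l^2\le\eta_l^2\le L_l^2/0.9$ and $v:=\sum_l\eta_l^2\le1/360$. Moreover, $1-|X_l|^2\le\xi^2\sum_{u\le l}\eta_u^2$, and
$$0\le\|W_{l-1}\|^2-\|W_l\|^2=\eta_l^2\,\mathbb E\,\xi^4|X_l|^2\le3\eta_l^2\le4L_l^2\|W_{l-1}\|^2. \tag{14}$$

We claim that, for $l\le r$,
$$\langle W_l,X_r\rangle\le0,\qquad\langle W_l,W_r\rangle\le\|W_r\|^2. \tag{15}$$
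Let $\zeta_u$ be exponential variables of mean one, independent of each other and of $\xi$. Put $\tau:=\sum_{l<u\le r}\eta_u\zeta_u$ and $T:=\sum_{l<u\le r}\eta_u$. Then
$$X_r=X_l\,\mathbb E_\zeta e^{-\mathrm i\xi\tau},\qquad|X_l|^2=\mathbb E_\zeta\exp\Big(-\xi^2\sum_{u\le l}\eta_u^2\zeta_u\Big).$$
It follows that $\langle W_l,X_r\rangle=-\mathbb E\,|X_l|^2\xi\sin(\xi\tau)\le0$, because $\int_{\mathbb R}y\sin(y\tau)e^{-cy^2}dy\ge0$ for all $c>0$ and $\tau\ge0$.

For the second inequality, Taylor's formula gives
$$\big||X_l|^2\,\mathbb E_\zeta\cos(\xi\tau)-\cos(\xi T)\big|\le1-|X_l|^2+\tfrac12\xi^2\operatorname{Var}\tau\le v\xi^2 .$$
If $T\ge1$, this implies
$$\langle W_l,W_r\rangle\le(1-T^2)e^{-T^2/2}+3v<\|W_r\|^2,\qquad\langle X_l,X_r\rangle\le e^{-T^2/2}+v<0.61. \tag{16}$$
If $T<1$, let $\sigma_n$ be the $n$th elementary symmetric polynomial in $\eta_{l+1},\dots,\eta_r$. From $\binom n2\sigma_n\le\sigma_2\sigma_{n-2}$ and $\sigma_{n-2}\le1/(n-2)!$, we get $\sigma_n\le2\sigma_2/n!$ for $n\ge2$. Since $W_l=W_r\prod_{l<u\le r}(1+\mathrm i\eta_u\xi)$,
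$$\begin{aligned}\langle W_l,W_r\rangle-\|W_r\|^2&=\mathbb E\,\xi^2|X_r|^2\big(-\sigma_2\xi^2+\sigma_4\xi^4-\cdots\big)\\&\le-\sigma_2(3-15v)+\sum_{n\ge1}\sigma_{4n}\,\mathbb E\,\xi^{4n+2}\\&\le\sigma_2\Big(-3+15v+\sum_{n\ge1}\frac{2(4n+1)}{4^n(2n)!}\Big)\le0 ,\end{aligned}$$
the last series being less than $2$. This proves (15).

Now set $x^0:=X_0$ and, for $m_{l-1}<k\le m_l$,
$$\gamma_k:=b_k/\|W_l\|,\qquad w^k:=\gamma_kW_l,\qquad x^k:=x^{k-1}-\lambda_kw^k .$$
Then $x^k$ lies on the segment $[X_{l-1},X_l]$, and $\langle x^k,w^k\rangle\ge0$ by (13). By (12) and (14), the sequence $\gamma_k$ is nonincreasing. So (10) is clear when $i$ and $j$ lie in the same interval.

Let $i$ and $j$ lie in the $l$th and $r$th intervals, with $l<r$. Write $x^i=X_l+\alpha W_l$ and $x^j=X_r+\beta W_r$, where $\alpha,\beta\ge0$. By (13)–(15) and $x^j\in[X_{r-1},X_r]$,
$$\begin{aligned}\langle x^i-x^j,W_l-W_r\rangle&=\alpha\langle W_l,W_l-W_r\rangle+\beta\langle W_r,W_r-W_l\rangle\ge0,\\ \langle x^i-x^j,W_l\rangle&=\alpha\|W_l\|^2-\langle x^j,W_l\rangle\ge0 .\end{aligned}$$
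As $w^i-w^j=\gamma_j(W_l-W_r)+(\gamma_i-\gamma_j)W_l$, we obtain (10).

Finally, each segment has length at most $1/20$. If $\sum_{i<k\le j}\lambda_kb_k\ge2$, then $T\ge\sum_{l<u\le r}L_u\ge1$, and (16) gives $\|X_l-X_r\|^2>0.77$. Hence $\|x^i-x^j\|\ge1/2$. □

A general profile need not lose enough at single indices to satisfy (12). We therefore write its square as an average of squared profiles that do, one for each level of the heights.

**Lemma 2.4** *Let $h$ be admissible for a profile $a$, let $p>0$, and let*
$$500\big(1/p+V_{a,h}(p)\big)\le R^2<+\infty .$$
*Then $a$ has a model of radius $R$ in which $\|x^i-x^j\|\ge R/2$ whenever $i\ge1$ and $s_j-s_i\ge3R$.*

*Proof* First let $N<\infty$. For $0<q\le p$ and $1\le m<N$, set
$$g_m(q):=5R^{-2}\big(s_{n_q(m)}-s_m\big)^2\ \text{ if }h_m\ge q,\qquad g_m(q):=0\ \text{ otherwise}.$$
Then $\sum_mg_m(q)\le5R^{-2}V_{a,h}(p)\le0.01$. Define
$$Z_k(q):=1-\sum_{1\le m<k}g_m(q),\qquad z_k:=\frac1p\int_0^pZ_k(q)\,dq,\qquad b_k(q)^2:=a_k^2\,\frac{Z_k(q)}{z_k}.$$
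The average of $b_k(q)^2$ over $q$ is $a_k^2$, and $0.99\le b_k(q)^2/a_k^2\le1/0.99$.

By (4) and $s_n-s_m\le a_{m+1}(t_n-t_m)$,
$$z_m-z_{m+1}\le\frac{5a_{m+1}^2\nu_m}{pR^2}\le\frac1{100}\Big(1-\frac{a_{m+1}^2}{a_m^2}\Big)\le z_m\Big(1-\frac{a_{m+1}^2}{a_m^2}\Big).$$
So $a_k^2/z_k$ is nonincreasing, and $b_{m+1}(q)^2\le(1-g_m(q))\,b_m(q)^2$. Since $4/0.99<5$ and $500\cdot0.99>400$, Lemma 2.3 applies to $b(q)$ and the partition into $q$-blocks.

The profile $b(q)$ is a step function of $q$ with finitely many steps. Scale the model for each step by the square root of that step's relative length in $]0,p]$, and take the direct sum. This is a model of radius $R$ for $a$. If $s_j-s_i\ge3R$, then $\sum_{i<k\le j}\lambda_kb_k(q)\ge2R$ for every $q$, so the separation property is inherited.

For $N=\infty$, apply this to all truncations of $a$ and $h$, with the same $R$. The Gram entries $\langle x^i,x^j\rangle$ of these models are bounded by $R^2$, so they converge along a diagonal subsequence. The limit is positive semidefinite, and hence it is the Gram matrix of a sequence in a Hilbert space. Each required property is a closed condition on finitely many entries, so it passes to the limit. □

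## 3 Main Results

In this section, we prove the characterization and then compare it with the estimate (3).

**Theorem 3.1** *Let $H$ be infinite-dimensional, assume (1), and let $a$ be an infinite profile with critical value $p^*$.*

(i) *Some run realizes $a$ if and only if $p^*>0$.*

(ii) *Some strongly convergent run realizes $a$ if and only if $p^*=+\infty$.*

(iii) *Some run that is not strongly convergent realizes $a$ if and only if $p^*>0$ and $\sum\lambda_ka_k=+\infty$.*

*In each case, the run can be chosen so that also $|A(x^k)-0|=a_k$ for all $k\ge1$. Furthermore, if $p^*>0$ and $\Gamma:=\inf_{p>0}\{1/p+V(p)\}$, then*
$$\frac\Gamma{55}\le\inf|x^0-S|^2\le500\,\Gamma, \tag{17}$$
$$\frac1{50p^*}\le\inf\lim_{k\to\infty}|x^k-S|^2\le\frac{1000}{p^*}, \tag{18}$$
*where the infima are over all runs that realize $a$.*

*Proof* Let $h$ be the largest admissible sequence. Lemmas 2.2 and 2.4 give (i) and (17).

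If $\sum\lambda_ka_k<+\infty$, then the iterates of every run realizing $a$ form a Cauchy sequence. If the sum diverges, the model in Lemma 2.4 is not Cauchy. This proves (iii).

Next, restart a given run at $x^k$. By Lemma 2.1, the heights $h_m$ with $m>k$ are unchanged. So the new $p$-blocks are the traces of the old ones on $]k,\infty[$, and the finiteness of $V(p)$ is unaffected. Lemma 2.2 now gives $p^*\ge1/(50|x^k-S|^2)$ for every $k$. This proves the lower bound in (18) and the necessity in (ii).

For the converse statements, we split $a$ into pieces. Assume $p^*>0$. Then $\sum\lambda_k^2a_k^2<+\infty$, so $a_k\to0$ by (1). For $u>0$ and $0\le M\le\infty$, let
$$F_M(u):=\min\Big\{\frac1u,\frac2{u+M}\Big\}.$$
For $0\le M<M'\le\infty$, define the *piece* $(M,M')$ to be the sequence
$$b_k:=\big[F_M(a_k^{-2})-F_{M'}(a_k^{-2})\big]^{1/2}.$$
We have $b_k>0$ exactly when $a_k^{-2}<M'$. For $u<M'$,
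$$\frac1{F_M(u)-F_{M'}(u)}=\max\Big\{u,\frac{u+M}2\Big\}\cdot\frac{M'+u}{M'-\max\{u,M\}},$$
where the second factor is read as $1$ if $M'=\infty$. The first factor has slope at least $1/2$. The second is nondecreasing and at least $1$. Thus the positive terms of $b$, if there are any, form a profile with $b_{m+1}^{-2}-b_m^{-2}\ge\nu_m/2$, for which $h/2$ is admissible.

Let $0<p<p^*$. Applying Lemma 2.4 at level $p/2$, we get a model for the piece with squared radius
$$500\big(2/p+V_M(p)\big),\qquad V_M(p):=\sum_{J\ \text{a $p$-block of }h}\Big(\sum_{k\in J}\lambda_kF_M(a_k^{-2})^{1/2}\Big)^2. \tag{19}$$
If $M'<\infty$, this model is eventually constant. By dominated convergence, $V_M(p)\to0$ as $M\to\infty$.

If $p^*=+\infty$, choose $0=M_0<M_1<\cdots$ tending to infinity with $V_{M_l}(2^l)\le2^{-l}$ for $l\ge1$. By (19), the pieces $(M_l,M_{l+1})$ have models with square-summable radii. Their direct sum is a model for $a$. It converges strongly, since each component is eventually constant and the tails of the sum are uniformly small. This proves (ii).

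For the upper bound in (18), take the two pieces $(0,M)$ and $(M,\infty)$. Translate the model of the first so that it ends at the origin. It remains a model by the second inequality in (10). In the direct sum, $\|x^k\|^2$ is eventually at most $500(2/p+V_M(p))$. Now let $M\to\infty$ and $p\uparrow p^*$.

It remains to arrange that $|A(x^k)-0|=a_k$. Put
$$\delta_m:=\min\Big\{\frac{a_m^2-a_{m+1}^2}2,\frac1{4^mt_m^2}\Big\},\qquad c_k^2:=\sum_{m\ge k}\delta_m,\qquad y_k:=\sum_{m>k}\lambda_mc_m .$$
Then $0<c_k^2\le a_k^2/2$ and $y_0\le\sum t_m\sqrt{\delta_m}\le1$. So $\{y_k\}$ is a convergent one-dimensional model for $c$.

The sequence $\tilde a_k:=(a_k^2-c_k^2)^{1/2}$ is a profile with $a/\sqrt2\le\tilde a\le a$ and $\tilde a_{m+1}^{-2}-\tilde a_m^{-2}\ge\nu_m/2$. Its critical value is therefore at least $p^*/2$, and it satisfies whichever of the conditions in (i)–(iii) $a$ does. Take a model of the required kind for $\tilde a$, and let $\{x^k\}$ be its direct sum with $\{y_k\}$. Set
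$$\rho_k:=\inf\{(y_k-y_j)(c_k-c_j):c_j\neq c_k\}.$$
These products are positive and tend to $y_kc_k>0$ as $j\to\infty$, so $0<\rho_k\le y_kc_k\le\langle x^k,w^k\rangle$. If $c_i\ne c_j$, then $\langle x^i-x^j,w^i-w^j\rangle\ge(\rho_i+\rho_j)/2$. If $c_i=c_j$, then $a_i=a_j$, and $w^i=w^j$ by (2).

Consequently, the set (11) stays monotone when we add all pairs $(x^k-\epsilon_kw^k,w^k)$ with $\epsilon_k:=\rho_k/(4a_1^2)$. Let $A$ be a maximal monotone extension of the enlarged set. Every $w\in A(x^k)$ satisfies $\langle w^k,w-w^k\rangle\ge0$, and hence $\|w\|\ge a_k$. □

The sequence lemma behind (3), namely [4, Lemma 2.2], uses two facts about the residuals: they are nonincreasing, and they satisfy the second inequality in (2), which makes $\sum\lambda_k^2\|w^k\|^2$ finite. Up to asymptotic equivalence, monotonicity and this summability are the only restrictions.

**Corollary 3.1** *Under the assumptions of Theorem 3.1 on $H$ and $\{\lambda_k\}$, let $\{\alpha_k\}$ be positive and nonincreasing, with $\sum\lambda_k^2\alpha_k^2<+\infty$. Then there is a strongly convergent run with*
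$$|A(x^k)-0|=\|w^k\|=(1+o(1))\,\alpha_k .$$
*If $\sum\lambda_k\alpha_k=+\infty$, there is also such a run that does not converge strongly.*

*Proof* Choose $0<\omega_k\uparrow+\infty$ with $\sum\omega_k\lambda_k^2\alpha_k^2<+\infty$, and put
$$a_k^{-2}:=\alpha_k^{-2}+\sum_{i\le k}\omega_i\lambda_i^2 .$$
Since $\alpha_k\downarrow0$ by (1), Kronecker's lemma gives $a_k/\alpha_k\to1$. The heights $h_m:=\omega_{m+1}$ are admissible, because $n_p(m)=m+1$ for $p\le h_m$. For each $p$, all large indices are $p$-cuts, so $V_{a,h}(p)<+\infty$. Thus $p^*=+\infty$, and Theorem 3.1 applies. □

**Remark 3.1** Let $\varphi_k\to+\infty$ and $\Lambda_k:=\sum_{i\le k}\lambda_i^2$. Choose $k_1<k_2<\cdots$ with $\varphi_{k_l}\ge4^l$, and take $\alpha_k^2:=\sum_{l:\,k_l\ge k}2^{-l}/\Lambda_{k_l}$. Corollary 3.1 gives a strongly convergent run with
$$\limsup_{k\to\infty}\varphi_k\,|A(x^k)-0|^2\Lambda_k=+\infty .$$
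So the little-$o$ estimate of [4, 5] admits no divergent factor, for any parameters satisfying (1).

For $\lambda_k\equiv1$, that estimate says that the average slope of $\|w^k\|^{-2}$ over $[1,k]$ tends to infinity. Under strong convergence, the same holds over all late intervals along which the path has a definite length.

**Corollary 3.2** *Let $\lambda_k\equiv1$ and let $a$ be an infinite profile. Let $i_l<j_l$ satisfy $i_l\to\infty$ and $\inf_l(s_{j_l}-s_{i_l})>0$. Then*
$$\liminf_{l\to\infty}\frac{a_{j_l}^{-2}-a_{i_l}^{-2}}{j_l-i_l}\ge p^*. \tag{20}$$
*In particular, the quotient tends to $+\infty$ if a strongly convergent run realizes $a$.*

*Proof* Let $0<p<p^*$ and drop the index $l$. The hypothesis forces $\sum a_k=+\infty$. Since $V(p)<+\infty$, all $p$-blocks are finite and their path lengths tend to zero. So the first $p$-cut $m\ge i$ satisfies $s_m-s_i\to0$, and eventually $m<j$. As $a$ is nonincreasing,
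$$\frac{m-i}{j-i}\le\frac{s_m-s_i}{s_j-s_i}\to0 .$$
For each $q\le p$, the $q$-blocks that start at cuts in $[m,j[$ cover $]m,j]$. Their squared cardinalities therefore add up to at least $j-m$. Summing (4) gives $a_j^{-2}-a_i^{-2}\ge p(j-m)$, and (20) follows. □

**Example 3.1** Let $\lambda_k\equiv1$, $0<\theta<2$, and
$$a_k:=\big(4^{\lfloor\log_2k\rfloor}+k^\theta\big)^{-1/2}.$$
These sequences are strictly decreasing and of order $1/k$, and the ratio of any two of them tends to $1$.

For $i_l=2^l$ and $j_l=2^{l+1}-1$, the quotient in (20) tends to $0$ if $\theta<1$ and equals $1$ if $\theta=1$. For $\theta\ge1$, the nondecreasing heights $h_m=(m+1)^\theta-m^\theta$ are admissible. Theorem 3.1 therefore gives the following.

| Exponent | $p^*$ | Runs that realize $a$ |
|---|---|---|
| $0<\theta<1$ | $0$ | None exist. |
| $\theta=1$ | $1$ | They exist, and none converges strongly. |
| $1<\theta<2$ | $+\infty$ | Some converge strongly and some do not. |

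Thus the residuals alone can certify that strong convergence fails. The case $\theta=1$ also shows that the last assertion of Corollary 3.2 is false without strong convergence.

**Remark 3.2** The recursion (4) cannot be replaced by the local formula $h_m=\nu_m/\lambda_{m+1}^2$. Let $\lambda_k\equiv1$, $a_1=1$, and
$$a_k^{-2}=4^l+l\lfloor(k-2^l)/l\rfloor,\qquad2^l\le k<2^{l+1},\ l\ge1 .$$
For $l\ge p$, the local formula gives $p$-blocks with at most $l$ indices in this range. They contribute at most $l2^{-l}$, so $V_{a,h}(p)$ would be finite for every $p$. But (4) forces $h_m\le1/l$ for $2^l\le m<2^{l+1}-l$. Hence $p^*=0$, and no run realizes $a$.

## 4 Conclusions

In this paper, we have characterized the residual sequences of the proximal point algorithm for solvable monotone inclusions in an infinite-dimensional Hilbert space, for all parameters whose squares are not summable. The characterization shows what strong convergence contributes. It leaves the possible asymptotic rates unchanged, but it forces the critical value to be infinite. With unit parameters, the result also describes the step lengths of orbits of firmly nonexpansive mappings on $H$ with a fixed point, since these mappings are exactly the resolvents considered here.

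The necessity statements concern $\|w^k\|$. For the possibly smaller quantity $|A(x^k)-0|$, we have proved the existence statements only. We have not optimized the constants in (17) and (18). Our operators need not be subdifferentials, and the constructions use infinitely many dimensions, so the corresponding characterization in a fixed $\mathbb R^n$ is not settled here.
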